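# A Uniform Two-Sweep Preconditioner for $H^2$-Regular Parabolic Tracking Problems with Arbitrary Inactive Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the semismooth Newton systems of box constrained parabolic control problems in which the state is tracked on the whole space-time cylinder, without an end-time term. For a preconditioner made of one forward and one backward solve, Ulbrich bounded the condition number by $O(\alpha^{-1/2})$ in the regularization parameter $\alpha$, and by $O(\alpha^{-1/4})$ for regular, cylinder-like active sets. We construct a preconditioner whose condition number is bounded uniformly for all $\alpha>0$ and all measurable inactive sets. We assume a bounded convex or $C^{1,1}$ domain in $\mathbb R^n$, a Lipschitz diffusion coefficient and a bounded drift with bounded divergence. After one semilinear setup solve, each application still consists of one forward and one backward parabolic solve, now with $n+1$ components. We also give a time-parallel variant with a uniform bound for a fixed length of the time slabs. The analysis is in function space and assumes exact solves.

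## 1 Introduction

We study the linear systems that arise in Newton-type methods for the problem

$$\min_{y,u}\ \frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\omega)}^2\quad\text{subject to (2)},\quad u_a\le u\le u_b. \tag{1}$$

Here $\Omega_T=(0,T)\times\Omega$, the control set $\omega\subset\Omega_T$ is measurable, $\alpha>0$, and the state equation is

$$\begin{aligned}Ay:=y_t-\nabla\cdot(\sigma\nabla y)+a_1\cdot\nabla y+a_0y&=f+1_\omega u\quad\text{in }\Omega_T,\\ y(0)=y_0,\qquad y&=0\quad\text{on }(0,T)\times\partial\Omega.\end{aligned} \tag{2}$$

The following hypotheses are in force in all sections.

**Assumption 1**

- *$\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain that is convex or of class $C^{1,1}$.*
- *$\sigma\in W^{1,\infty}(\Omega)$ and $\sigma\ge\sigma_0>0$.*
- *$a_0$, $a_1$ and $\nabla\cdot a_1$ are essentially bounded on $\Omega_T$.*

A semismooth Newton step with inactive set $\mathcal I\subset\omega$ requires the solution of

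$$\begin{pmatrix}\mathrm{id}&A^*\\A&-\mu\end{pmatrix}\begin{pmatrix}s_y\\s_\lambda\end{pmatrix}=\begin{pmatrix}r_1\\r_2\end{pmatrix},\qquad \mu=\alpha^{-1}1_{\mathcal I},$$

where $A^*z=-z_t-\nabla\cdot(\sigma\nabla z+a_1z)+a_0z$. Interior point methods give the same system with another weight, so we admit any $\mu\in L^\infty(\Omega_T)$ with $\mu\ge0$. By [21, Lem. 2], one state solve and one adjoint solve reduce the system to an equation $Kz=\ell$ in the space

$$\hat Z=\{z\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)):\ z(T)=0,\ A^*z\in L^2(\Omega_T)\}.$$

The symmetric operator $K:\hat Z\to\hat Z^*$ is defined by

$$\|z\|_K^2:=\langle Kz,z\rangle=\|A^*z\|_{L^2(\Omega_T)}^2+\int_{\Omega_T}\mu z^2. \tag{3}$$

Preconditioners that are insensitive to $\alpha$ have been studied extensively. For unconstrained distributed control, the factorized Schur complement approximations of [16, 17] are robust in $\alpha$. Versions for inequality constraints were developed in [18, 19]. The robust block preconditioners for limited observation in [1, 13] contain a fourth order block of the type (3), which remains to be inverted. In [14] this is done by diagonalization in time, which uses a tensor product structure and leaves fourth order problems in space. The recent bounds in [8] for elliptic problems are uniform in the control and observation domains, but not in $\alpha$.

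Our starting point is the work of Ulbrich [21], who carried the approach of [19] over to parabolic problems. His preconditioner $\hat K$ is given by

$$\langle\hat Kz,z\rangle=\|(A^*+\alpha^{-1/2}1_{\mathcal I})z\|_{L^2(\Omega_T)}^2. \tag{4}$$

It is applied by two sweeps, that is, by one forward and one backward parabolic solve. The condition number of $K$ relative to $\hat K$ is $O(1)$ for $\mathcal I=\Omega_T$ and $O(\alpha^{-1/2})$ in general [21, Thm. 1]. It is $O(\alpha^{-1/4})$, with a constant depending on $\mathcal I$, if the active and inactive sets are Lipschitz and the active set is cylinder-like and admits a normal trace estimate [21, Thm. 3]. The extension to sets that are not cylinder-like is left open there.

Our aim is to remove both the dependence on $\alpha$ and all conditions on $\mathcal I$ while keeping the two sweeps. The preconditioner has to change for this, since the exponent $1/4$ is sharp for (4), see Example 1. Under Assumption 1 we construct a two-sweep operator $B\approx K^{-1}$ with

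$$\kappa(BK)\le\text{const}\qquad\text{for all }\alpha>0\text{ and all measurable }\mathcal I\subset\Omega_T .$$

For the heat equation on a convex domain the constant depends only on $n$. Each sweep has $n+1$ components, and one further forward sweep per Newton step computes the coefficients. Assumption 1 is stronger than what the $O(\alpha^{-1/2})$ bound of [21] needs, and we do not treat the end-time functional of [21, Thm. 2].

The construction draws on two classical ideas. The first is the completion of squares by a Riccati equation, see [11]. We use a scalar equation instead of an operator equation, which leaves a defect. The second idea, which we use to compensate for the defect, is to treat the gradient as an independent field. It is familiar from Whitney-type extension and decomposition theorems for Sobolev spaces [4, 5], although we use no result of that theory.

In section 2 we develop the preconditioner and prove the uniform estimate. Section 3 combines it with a decomposition of the time domain, and section 4 contains conclusions.

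## 2 A preconditioner for the reduced Newton system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega_T)$, also for vector and matrix fields. If $R$ is a bounded nonnegative function or a bounded, symmetric positive semidefinite matrix field, then $\|v\|_R:=(Rv,v)^{1/2}$. The spatial Jacobian is $(D\theta)_{ij}=\partial_j\theta_i$. We set

$$L=\partial_t-\Delta,\qquad L^*=-\partial_t-\Delta,\qquad H^{2,1}=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)),$$

$$X=\{z\in H^{2,1}:\ z|_{(0,T)\times\partial\Omega}=0,\ z(T)=0\},\qquad \mathcal R=\{v\in H^{2,1}:\ v,\nabla v\text{ bounded}\}.$$

The class $\mathcal R$ is closed under products and under composition with smooth functions.

### 2.1 Reduction to the heat operator

On a bounded convex or $C^{1,1}$ domain, weak solutions of the Poisson equation with $L^2$ data and homogeneous Dirichlet or Neumann conditions belong to $H^2(\Omega)$. Moreover,

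$$\|D^2v\|_{L^2(\Omega)}\le c_\Omega\|\Delta v\|_{L^2(\Omega)}\qquad\forall\,v\in H^2(\Omega)\cap H_0^1(\Omega), \tag{5}$$

with $c_\Omega=1$ in the convex case, see [7, Chaps. 2, 3]. We combine this with the standard weak theory and $L^2$ maximal regularity for parabolic equations [3]. It follows that the heat equation with $L^2$ right hand side, zero initial value and either boundary condition has its solution in $H^{2,1}$. In particular, $L^*+c:X\to L^2(\Omega_T)$ is an isomorphism for every $c\in L^\infty(\Omega_T)$.

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. For $z\in X$, integration by parts gives

$$\|L^*z\|^2=\|z_t\|^2+\|\Delta z\|^2+\|\nabla z(0)\|_{L^2(\Omega)}^2\ \ge\ \lambda_1^2\|z\|^2+\lambda_1\|z(0)\|_{L^2(\Omega)}^2. \tag{6}$$

From now on, **$C$ denotes positive constants that depend only on $n$ and $c_\Omega$.**

**Lemma 1.**

1. *We have $\hat Z=X$, and there is $c_A\ge1$, depending only on $\Omega$, $T$ and the coefficients of $A$, such that*
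$$c_A^{-1}\|L^*z\|\le\|A^*z\|\le c_A\|L^*z\|\qquad\forall\,z\in X.$$
*If $a_1=0$ and $a_0\ge0$, then $c_A$ depends only on $\Omega$, $\sigma$ and $\|a_0\|_\infty$. If $A=L$, we can take $c_A=1$.*
2. *If $Lv=g\in L^\infty(\Omega_T)$ with zero initial and Dirichlet data, then $v\in\mathcal R$.*

*Proof.* 1. The inclusion $X\subset\hat Z$ and the upper bound follow from Assumption 1 and (6). For $z\in\hat Z$ we have

$$-z_t-\nabla\cdot(\sigma\nabla z)=A^*z+a_1\cdot\nabla z+(\nabla\cdot a_1-a_0)z=:g.$$

The energy estimate bounds $\|z\|+\|\nabla z\|$, and hence $\|g\|$, by a multiple of $\|A^*z\|$. Its constant does not involve $T$ if $a_1=0$ and $a_0\ge0$. Maximal regularity for the symmetric principal part yields $\|z_t\|^2+\|\nabla\cdot(\sigma\nabla z)\|^2\le\|g\|^2$. Since $\Delta z=\sigma^{-1}(\nabla\cdot(\sigma\nabla z)-\nabla\sigma\cdot\nabla z)$, we obtain $z\in X$ and the lower bound.

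2. We already know that $v\in H^{2,1}$. Each point of $\partial\Omega$ is touched by an exterior ball $B_R(x_0)$ of a fixed radius $R$. The function $\beta(x)=R^{-n}-|x-x_0|^{-n}$ is nonnegative on $\Omega$, vanishes at the touching point and satisfies $-\Delta\beta=2n|x-x_0|^{-n-2}$. Comparison with multiples of these functions gives $|v(t,x)|\le c\,d(x)$, where $d(x)=\operatorname{dist}(x,\partial\Omega)$.

Extend $v$ and $g$ by zero to $t<0$. The interior gradient estimate for the heat equation [10] on $Q=(t-d^2,t]\times B_d(x)$, $d=d(x)$, reads $|\nabla v(t,x)|\le C(d^{-1}\sup_Q|v|+d\|g\|_\infty)$. Its right hand side is bounded on $\Omega_T$. □

It therefore suffices to precondition the operator $K_0:X\to X^*$ given by

$$\|z\|_{K_0}^2:=\|L^*z\|^2+\|z\|_\mu^2,\qquad\text{since}\qquad c_A^{-1}\|z\|_{K_0}\le\|z\|_K\le c_A\|z\|_{K_0}. \tag{7}$$

### 2.2 Construction of the preconditioner

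Fix any $\varepsilon\in(0,\lambda_1]$ and put $\mu_\varepsilon=\mu+\varepsilon^2$. Let $\Gamma=(\{0\}\times\Omega)\cup((0,T)\times\partial\Omega)$ be the parabolic boundary. We define a function $\psi$ and a vector field $b$ by the triangular forward system

$$\begin{aligned}L\psi+\psi^2&=\mu_\varepsilon,&\qquad\psi|_\Gamma&=\varepsilon,\\ Lb+\psi b&=-2\nabla\psi,& b|_\Gamma&=0,\end{aligned} \tag{8}$$

and we set

$$\xi=b/\psi,\qquad M=2\psi\,(I-D\xi)(I-D\xi)^T+\mu_\varepsilon\,\xi\xi^T. \tag{9}$$

**Lemma 2.** *The system (8) has a unique bounded solution with $\psi\ge\varepsilon$. The functions $\psi,b_i,\xi_i$ belong to $\mathcal R$, and $M$ is bounded, symmetric and positive semidefinite. Moreover,*

$$\psi|\xi|^2=|b|^2/\psi\le8, \tag{10}$$

*and the matrix field $N=\psi\,\xi\xi^T$ satisfies*

$$(L+\psi)N+M=2\psi I-2(Db+Db^T). \tag{11}$$

*Proof.* Let $\bar\psi=\|\mu_\varepsilon\|_\infty^{1/2}$ and replace $\psi^2$ by $\min(\max(\psi,\varepsilon),\bar\psi)^2$. This nonlinearity is Lipschitz and nondecreasing, so the modified equation has a unique weak solution. The constants $\varepsilon$ and $\bar\psi$ are a subsolution and a supersolution. Hence $\varepsilon\le\psi\le\bar\psi$ and the truncation is inactive. Uniqueness follows from monotonicity.

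Lemma 1, applied to $\psi-\varepsilon$, gives $\psi\in\mathcal R$. The linear equation for $b$ thus has a bounded right hand side. So $b$ is bounded by comparison, and $b_i\in\mathcal R$ by Lemma 1. The assertions on $\xi$ and $M$ follow.

The chain rule and the arithmetic-geometric mean inequality give

$$(L+\psi)\sqrt\psi=\frac{\mu_\varepsilon}{2\sqrt\psi}+\frac{\psi^{3/2}}2+\frac{|\nabla\psi|^2}{4\psi^{3/2}}\ge\frac{|\nabla\psi|}{\sqrt2}.$$

For every constant unit vector $e$ we conclude that $(L+\psi)(\sqrt{8\psi}-b\cdot e)\ge0$. The function $\sqrt{8\psi}-b\cdot e$ is positive on $\Gamma$, so it is nonnegative by the weak maximum principle. This proves (10).

Now let $\varphi=\xi\cdot e$. The equation for $b\cdot e=\psi\varphi$ reads

$$\psi L\varphi-2\nabla\psi\cdot\nabla\varphi=-2e\cdot\nabla\psi-\mu_\varepsilon\varphi.$$

Therefore

$$\begin{aligned}(L+\psi)(\psi\varphi^2)&=\mu_\varepsilon\varphi^2+2\varphi(\psi L\varphi-2\nabla\psi\cdot\nabla\varphi)-2\psi|\nabla\varphi|^2\\&=-\mu_\varepsilon\varphi^2-4\varphi\,e\cdot\nabla\psi-2\psi|\nabla\varphi|^2.\end{aligned}$$

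Adding $e\cdot Me=2\psi|e-\nabla\varphi|^2+\mu_\varepsilon\varphi^2$ yields $2\psi-4e\cdot\nabla(b\cdot e)$. The two sides of (11) are thus symmetric matrices with the same quadratic form. □

The $L^\infty$ norms of $\psi$, $b$ and $M$ depend on $\mu$. They serve only to justify the computations and enter none of the constants below.

The construction can be motivated as follows. Equation (17) below shows that $\|(L^*+\psi)z\|^2$ equals $\|z\|_{K_0}^2+2\|\nabla z\|_\psi^2$, up to terms controlled by (6). The defect $2\|\nabla z\|_\psi^2$ can be large if $\mathcal I$ is thin and $z$ vanishes there with nonzero slope. By (8), the field $m=x-\xi$ satisfies $(L+\psi)(\psi m)=\mu_\varepsilon x$, so it is a local center of mass of the weight. We replace $\psi z$ by $\psi z-b\cdot\nabla z$, which is $\psi$ times the linear Taylor polynomial of $z$ evaluated at $m$. An auxiliary vector field will take the role of $\nabla z$.

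This field carries Neumann conditions. Let $\mathcal V=L^2(0,T;H^1(\Omega)^n)$, equipped with the equivalent norm

$$\|v\|_{\mathcal V}^2:=\|Dv\|^2+\|v\|_\psi^2+\|v\|_M^2,$$

and let $\|\cdot\|_{\mathcal V^*}$ be the dual norm. Denote by $\Theta_0$ and $\Theta_T$ the spaces of all $\theta\in\mathcal V$ with $\theta_t\in\mathcal V^*$ that vanish at $t=0$ and at $t=T$, respectively. For $v\in\mathcal V$ define

$$\langle\mathbf L\theta,v\rangle=\langle\theta_t,v\rangle+(D\theta,Dv),\qquad\langle\mathbf L^*\theta,v\rangle=-\langle\theta_t,v\rangle+(D\theta,Dv).$$

For every bounded matrix field $R$, the maps $\mathbf L+R:\Theta_0\to\mathcal V^*$ and $\mathbf L^*+R:\Theta_T\to\mathcal V^*$ are isomorphisms [3]. For $\vartheta\in\Theta_0$ and $\theta\in\Theta_T$ we have

$$\langle\mathbf L\vartheta,\theta\rangle=\langle\mathbf L^*\theta,\vartheta\rangle,\qquad\langle\mathbf L\vartheta,\vartheta\rangle\ge\|D\vartheta\|^2,\qquad\langle\mathbf L^*\theta,\theta\rangle\ge\|D\theta\|^2. \tag{12}$$

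If $\theta\in\Theta_T$ and $\mathbf L^*\theta=g\in L^2(\Omega_T)^n$, then Neumann regularity gives $\theta\in(H^{2,1})^n$ and $L^*\theta=g$.

**Algorithm 2.1 Application of the preconditioner $B$**

*Input:* $\ell\in X^*$. *Output:* $z=B\ell\in X$.

1. *Forward sweep. Compute $q\in L^2(\Omega_T)$ and $\vartheta\in\Theta_0$ from*
$$(q,(L^*+\psi)v)=\langle\ell,v\rangle\quad\forall\,v\in X,\qquad(\mathbf L+M)\vartheta=bq. \tag{13}$$
2. *Backward sweep. Compute $\theta\in\Theta_T$ and $z\in X$ from*
$$(\mathbf L^*+M)\theta=bq,\qquad(L^*+\psi)z=q+\tfrac12\,b\cdot(\vartheta+\theta). \tag{14}$$

The first equation in (13) is the very weak form of $(L+\psi)q=\ell$ with zero initial and Dirichlet data. Each step is therefore a single linear reaction-diffusion system with $n+1$ components. With $S=(L^*+\psi)^{-1}$ and $P=(\mathbf L+M)^{-1}$ we have

$$B=S\big(\mathrm{id}+\tfrac12\,b^T(P+P^*)\,b\big)S^*, \tag{15}$$

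so $B:X^*\to X$ is bounded and symmetric.

### 2.3 A uniform estimate of the condition number

The analysis rests on the following identity.

**Lemma 3.** *Let $z\in X$ and $\theta\in(H^{2,1})^n$ with $\theta(T)=0$. Set $r=\psi z-b\cdot\theta$ and $g=2\nabla\cdot\theta-\xi\cdot L^*\theta$. Then*

$$\|z\|_{\mu_\varepsilon}^2+\varepsilon\|z(0)\|_{L^2(\Omega)}^2+2\|\nabla z-\theta-D\theta^T\xi\|_\psi^2=\|r\|^2+\|\theta\|_M^2+2(r,L^*z+g). \tag{16}$$

*Proof.* Both sides are continuous in the $H^{2,1}$ norms. Fields that are smooth on $\overline{\Omega_T}$ and vanish at $T$ are dense among the admissible $\theta$. Also, $X\cap\mathcal R$ is dense in $X$, because by Lemma 1 and time reversal it contains every $z\in X$ with $L^*z\in L^\infty(\Omega_T)$. We may thus assume that $z,\theta_i\in\mathcal R$.

We use the product rule $L^*(vw)=vL^*w+wL^*v-2\nabla v\cdot\nabla w$ and Green's formula

$$(Lv,w)=(v,L^*w)-(v(0),w(0))_{L^2(\Omega)}.$$

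The latter holds for $v,w\in\mathcal R$ if $w(T)=0$ and $v\nabla w-w\nabla v$ vanishes on the lateral boundary. Put $s=b\cdot\theta$ and $p=D\theta^T\xi$.

First, test the equation for $\psi$ with $z^2$. Both $z^2$ and its gradient vanish on the lateral boundary, and we get

$$\|\psi z\|^2+2(\psi z,L^*z)=\|z\|_{\mu_\varepsilon}^2+\varepsilon\|z(0)\|_{L^2(\Omega)}^2+2\|\nabla z\|_\psi^2. \tag{17}$$

Second, test the equation for $b$ with $z\theta$. Here $b$ vanishes on $\Gamma$ and $z\theta$ on the lateral boundary, so

$$(s,L^*z)+(\psi z,\xi\cdot L^*\theta)-2(\psi p,\nabla z)+(\psi z,s)=2(\psi\theta,\nabla z)+2(\psi z,\nabla\cdot\theta).$$

Equivalently,

$$(\psi z,s)+(s,L^*z)-(\psi z,g)=2(\psi(\theta+p),\nabla z). \tag{18}$$

Third, test (11) with $\theta\theta^T$. The field $N=bb^T/\psi$ vanishes on $\Gamma$, and its gradient vanishes on the lateral boundary. Hence

$$2(s,\xi\cdot L^*\theta)-2\|p\|_\psi^2+\|s\|^2+\|\theta\|_M^2=2\|\theta\|_\psi^2+4(\psi p,\theta)+4(s,\nabla\cdot\theta),$$

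that is,

$$\|s\|^2+\|\theta\|_M^2-2(s,g)=2\|\theta+p\|_\psi^2. \tag{19}$$

Since $r=\psi z-s$, adding (17) and (19) and subtracting twice (18) gives (16). □

We want to apply (16) to fields for which only $\|\mathbf L^*\theta\|_{\mathcal V^*}$ is under control. The next lemma supplies the necessary correction.

**Lemma 4.** *Let $\theta\in\Theta_T$, and let $\delta\in\Theta_T$ solve $(\mathbf L^*+\psi)\delta=\mathbf L^*\theta$. Then $\tilde\theta=\theta-\delta$ belongs to $(H^{2,1})^n$, and*

$$L^*\tilde\theta=\psi\delta,\qquad\|\delta\|_{\mathcal V}\le(2n+42)\,\|\mathbf L^*\theta\|_{\mathcal V^*}.$$

*Proof.* We have $\mathbf L^*\tilde\theta=\psi\delta\in L^2(\Omega_T)^n$, so only the estimate needs a proof. Put $\rho=\|\mathbf L^*\theta\|_{\mathcal V^*}$ and split $\delta=\delta_1+\zeta$, where $\delta_1,\zeta\in\Theta_T$ solve

$$(\mathbf L^*+\psi+M)\delta_1=\mathbf L^*\theta,\qquad(\mathbf L^*+\psi)\zeta=M\delta_1.$$

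Testing with $\delta_1$ and $\zeta$, respectively, we obtain from (12)

$$\|\delta_1\|_{\mathcal V}\le\rho,\qquad\|D\zeta\|^2+\|\zeta\|_\psi^2\le\rho\,\|\zeta\|_M. \tag{20}$$

It remains to bound $\|\zeta\|_M$. By (10) and (11), the function $\nu=\operatorname{tr}N$ satisfies

$$0\le\nu\le8,\qquad(L+\psi)\nu+\operatorname{tr}M=2n\psi-4\nabla\cdot b.$$

Since $\zeta\in(H^{2,1})^n$, we may test this equation with $|\zeta|^2$ as in the proof of Lemma 3. Inserting $L^*\zeta=M\delta_1-\psi\zeta$ gives

$$\int_{\Omega_T}\operatorname{tr}M\,|\zeta|^2=\int_{\Omega_T}\Big((2n+\nu)\psi|\zeta|^2+8\,\zeta\cdot(D\zeta\,b)+2\nu|D\zeta|^2-2\nu\,\zeta\cdot M\delta_1\Big).$$

By (10) we have $8|\zeta||D\zeta||b|\le8|D\zeta|^2+16\psi|\zeta|^2$. Together with $M\le(\operatorname{tr}M)I$ and (20), this yields

$$\|\zeta\|_M^2\le(2n+24)\big(\|D\zeta\|^2+\|\zeta\|_\psi^2\big)+16\rho\|\zeta\|_M\le(2n+40)\rho\|\zeta\|_M.$$

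Adding the second inequality of (20) shows that $\|\zeta\|_{\mathcal V}\le(2n+41)\rho$, and the claim follows. □

Next we observe that $\nabla z\in\Theta_T$ for every $z\in X$. Indeed, $(\nabla z(t),v)_{L^2(\Omega)}=-(z(t),\nabla\cdot v)_{L^2(\Omega)}$ for all $v\in H^1(\Omega)^n$, and the right hand side can be differentiated in $t$. With (5) and (6) we obtain

$$|\langle\mathbf L^*\nabla z,v\rangle|=|(z_t,\nabla\cdot v)+(D^2z,Dv)|\le(\sqrt n+c_\Omega)\,\|L^*z\|\,\|Dv\|\qquad\forall\,v\in\mathcal V. \tag{21}$$

We now use (16) in both directions.

**Lemma 5.** *For all $z\in X$ and $\theta\in\Theta_T$ we have*

$$\|\psi z-b\cdot\nabla z\|+\|\nabla z\|_M\le C\|z\|_{K_0}, \tag{22}$$

$$\|z\|_{K_0}\le C\big(\|(L^*+\psi)z-b\cdot\theta\|+\|\theta\|_M+\|D\theta\|+\|\mathbf L^*\theta\|_{\mathcal V^*}\big). \tag{23}$$

*Proof.* Take $\delta$ and $\tilde\theta$ from Lemma 4 and apply Lemma 3 to the pair $(z,\tilde\theta)$. Then

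$$r=\psi z-b\cdot\tilde\theta,\qquad g=2\nabla\cdot\tilde\theta-b\cdot\delta.$$

With $\rho=\|D\theta\|+\|\mathbf L^*\theta\|_{\mathcal V^*}$, Lemma 4 and (10) give

$$\|\delta\|_{\mathcal V}+\|b\cdot\delta\|+\|D\tilde\theta^T\xi\|_\psi+\|g\|\le C\rho. \tag{24}$$

To prove (22), choose $\theta=\nabla z$. Then $\rho\le C\|L^*z\|$ by (5), (6) and (21), and $\nabla z-\tilde\theta=\delta$. By (6) and $\varepsilon\le\lambda_1$, the left hand side of (16) is at most $\|z\|_{K_0}^2+C\rho^2$. Young's inequality now yields

$$\tfrac12\|r\|^2+\|\tilde\theta\|_M^2\le\|z\|_{K_0}^2+C\rho^2+2\|L^*z+g\|^2\le C\|z\|_{K_0}^2.$$

Since $\psi z-b\cdot\nabla z=r-b\cdot\delta$ and $\nabla z=\tilde\theta+\delta$, (22) follows from (24).

To prove (23), let $\theta$ be arbitrary and put $q=(L^*+\psi)z-b\cdot\theta$. Then

$$L^*z=q+b\cdot\delta-r. \tag{25}$$

The right hand side of (16) therefore equals $\|\tilde\theta\|_M^2-\|r\|^2+2(r,q+b\cdot\delta+g)$, while the left hand side is at least $\|z\|_\mu^2$. Consequently,

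$$\|z\|_\mu^2+\tfrac12\|r\|^2\le\|\tilde\theta\|_M^2+2\|q+b\cdot\delta+g\|^2\le C\big(\|q\|+\|\theta\|_M+\rho\big)^2.$$

By (24) and (25), a bound of the same form holds for $\|L^*z\|^2$. □

We can now state the main result. As usual, $\kappa(BK)$ is the ratio of the largest to the smallest spectral value of $BK$.

**Theorem 1.** *Let Assumption 1 hold, let $\mu\in L^\infty(\Omega_T)$ be nonnegative, and let $0<\varepsilon\le\lambda_1$. Then the operator $K$ in (3) and the preconditioner $B$ of Algorithm 2.1 satisfy*

$$\frac1{Cc_A^2}\langle\ell,K^{-1}\ell\rangle\le\langle\ell,B\ell\rangle\le Cc_A^2\,\langle\ell,K^{-1}\ell\rangle\qquad\forall\,\ell\in\hat Z^*,$$

*where $C$ depends only on $n$ and $c_\Omega$, and $c_A$ is the constant of Lemma 1. In particular, for $\mu=\alpha^{-1}1_{\mathcal I}$,*

$$\kappa(BK)\le C^2c_A^4\qquad\text{for all }\alpha>0\text{ and all measurable }\mathcal I\subset\Omega_T.$$

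*For the heat equation on a convex domain this bound depends only on $n$.*

*Remark 1.* Under Assumption 1, the orders $\alpha^{-1/2}$ and $\alpha^{-1/4}$ of [21, Thms. 1, 3] are thus replaced by a constant. The inactive set may change its topology in time or have empty interior. The number of preconditioned conjugate gradient steps needed for a given error reduction in the $K$-norm is bounded uniformly in $\alpha$ and over all Newton steps. We have not optimized $C$, and the value produced by the proof is large.

*Proof.* By (7) it suffices to compare $E:=\langle\ell,B\ell\rangle$ with

$$\|\ell\|_*^2:=\langle\ell,K_0^{-1}\ell\rangle=\sup_{0\ne v\in X}\frac{\langle\ell,v\rangle^2}{\|v\|_{K_0}^2}.$$

Let $q,\vartheta,\theta$ be as in (13) and (14). The first relation in (12) gives

$$(bq,\theta)=\langle(\mathbf L+M)\vartheta,\theta\rangle=\langle(\mathbf L^*+M)\theta,\vartheta\rangle=(bq,\vartheta).$$

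Testing (13) with $B\ell$, we find $E=\|q\|^2+(bq,\vartheta)=\|q\|^2+(bq,\theta)$. The inequalities in (12) then show

$$\|q\|^2+\|D\vartheta\|^2+\|\vartheta\|_M^2\le E,\qquad\|q\|^2+\|D\theta\|^2+\|\theta\|_M^2\le E. \tag{26}$$

For the lower bound on $E$, let $v\in X$ and test the equation for $\vartheta$ with $\nabla v\in\Theta_T$. With (12) and (13) this gives

$$\begin{aligned}\langle\ell,v\rangle&=(q,L^*v)+(q,\psi v-b\cdot\nabla v)+(bq,\nabla v)\\&=(q,L^*v)+(q,\psi v-b\cdot\nabla v)+\langle\mathbf L^*\nabla v,\vartheta\rangle+(M\nabla v,\vartheta).\end{aligned}$$

By (21), (22) and (26), each of the four terms is bounded in modulus by $CE^{1/2}\|v\|_{K_0}$. Hence $\|\ell\|_*^2\le CE$.

For the upper bound, let $v\in X$ solve $(L^*+\psi)v=q+b\cdot\theta$. Then $\langle\ell,v\rangle=E$ by (13). From $\mathbf L^*\theta=bq-M\theta$ and (10) we obtain

$$\|\mathbf L^*\theta\|_{\mathcal V^*}\le\sqrt8\,\|q\|+\|\theta\|_M.$$

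Thus (23) and (26) yield $\|v\|_{K_0}\le CE^{1/2}$. It follows that $E\le C\|\ell\|_*E^{1/2}$, and so $E\le C\|\ell\|_*^2$. □

No refinement of the analysis could give such a bound for (4), even for a cylindrical inactive set.

*Example 1.* Let $A=L$, $T=1$, $\Omega=(-1,1)$, $\mathcal I=(0,1)\times(-1,0)$ and $k=\alpha^{-1/4}\ge1$. Define $v(x)=k^{-1}e^{kx}$ for $x<0$ and $v(x)=k^{-1}+x$ for $x\ge0$. Then $v\in H^2(\Omega)$, $|v|\le2$, $|v'|\le1$ and $-v''+k^21_{\{x<0\}}v=0$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $[-\frac12,\frac12]$ and set $z=(1-t)\chi v$. The function

$$(L^*+k^21_{\mathcal I})z=\chi v-(1-t)(\chi''v+2\chi'v')$$

is bounded independently of $k$, whereas $\|z\|_K^2\ge k^4\|z\|_{L^2(\mathcal I)}^2\ge k(1-e^{-k})/6$. The forms (3) and (4) agree on functions supported in $\{x>0\}$. Hence $\kappa(\hat K^{-1}K)\ge c\,\alpha^{-1/4}$ with $c>0$ independent of $\alpha$.

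## 3 Time-domain decomposition

The systems (8), (13) and (14) are initial or terminal value problems. They can be passed to a parareal solver, as proposed for (4) in [21], but we do not analyze the resulting inexactness. Instead we use the fact that the constant $C$ in Theorem 1 does not depend on $T$, which allows us to work independently on overlapping time slabs. The argument is the standard one for additive Schwarz methods [20]. Related decompositions in time for unconstrained problems are studied in [2, 6, 12].

### 3.1 Description of the method

Let $J\in\mathbb N$, $\tau=T/J$ and $t_j=j\tau$. For $0\le j\le J$ define the slab $S_j=(t_j-\tau,t_j+\tau)\cap(0,T)$ and the cutoff function

$$\eta_j(t)=\cos\frac{\pi(t-t_j)}{2\tau}\quad\text{on }S_j,\qquad\eta_j=0\quad\text{on }(0,T)\setminus S_j.$$

Almost everywhere on $(0,T)$ we have

$$\sum_j\eta_j^2=1,\qquad\sum_j\eta_j\eta_j'=0,\qquad\sum_j(\eta_j')^2=\frac{\pi^2}{4\tau^2}. \tag{27}$$

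Let $X_j$, $\|\cdot\|_j$ and $B_j$ be the space $X$, the norm $\|\cdot\|_{K_0}$ and the operator $B$ for the cylinder $S_j\times\Omega$ and the restriction of $\mu$. Multiplication by $\eta_j$ and extension by zero define a map $E_j:X_j\to X$. We set

$$B_\tau=\sum_{j=0}^JE_jB_jE_j^*. \tag{28}$$

Both the setup (8) and the two sweeps run in parallel on the $J+1$ slabs.

### 3.2 Estimate of the condition number

**Theorem 2.** *Under the assumptions of Theorem 1, the preconditioner (28) satisfies*

$$\kappa(B_\tau K)\le Cc_A^4\gamma_\tau,\qquad\gamma_\tau=1+\frac{\pi^2}{4\lambda_1^2\tau^2},$$

*where $C$ depends only on $n$ and $c_\Omega$.*

*Remark 2.* The bound is uniform in $\alpha$ and $\mathcal I$, but grows as $\tau\to0$. If $a_1=0$ and $a_0\ge0$, then for fixed $\tau$ and a fixed bound on $a_0$ it is also independent of the number of slabs.

*Proof.* Let $z_j\in X_j$. This function vanishes at the right end of $S_j$, and $|S_j|\le2\tau$. The Poincaré inequality in time and (6) give

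$$\|z_j\|_{L^2(S_j\times\Omega)}\le\frac{4\tau}\pi\|\partial_tz_j\|_{L^2(S_j\times\Omega)}\le\frac{4\tau}\pi\|z_j\|_j.$$

Since $L^*(\eta_jz_j)=\eta_jL^*z_j-\eta_j'z_j$, the Cauchy–Schwarz inequality and (27) imply

$$\Big\|\sum_jE_jz_j\Big\|_{K_0}\le\Big(1+\frac\pi{2\tau}\cdot\frac{4\tau}\pi\Big)\Big(\sum_j\|z_j\|_j^2\Big)^{1/2}=3\Big(\sum_j\|z_j\|_j^2\Big)^{1/2}.$$

Conversely, every $z\in X$ equals $\sum_jE_jz_j$ with $z_j=(\eta_jz)|_{S_j\times\Omega}\in X_j$. For this choice (27) and (6) yield

$$\sum_j\|z_j\|_j^2=\|z\|_{K_0}^2+\frac{\pi^2}{4\tau^2}\|z\|^2\le\gamma_\tau\|z\|_{K_0}^2.$$

Let $\|\cdot\|_{j,*}$ be the norm dual to $\|\cdot\|_j$. Applying the last two estimates to $\langle\ell,\sum_jE_jz_j\rangle=\sum_j\langle E_j^*\ell,z_j\rangle$, we obtain

$$\gamma_\tau^{-1}\|\ell\|_*^2\le\sum_j\|E_j^*\ell\|_{j,*}^2\le9\|\ell\|_*^2\qquad\forall\,\ell\in X^*.$$

By Theorem 1 for the heat operator on each slab, the sum in the middle lies between $C^{-1}\langle\ell,B_\tau\ell\rangle$ and $C\langle\ell,B_\tau\ell\rangle$. The assertion now follows from (7). □

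## 4 Conclusions

Under Assumption 1, one forward and one backward sweep suffice to precondition the reduced Newton systems of (1) uniformly in $\alpha$ and in the measurable inactive set. Compared with [21], the shift $\alpha^{-1/2}1_{\mathcal I}$ is replaced by the solution of a scalar Riccati equation, and each sweep carries an additional vector field. Uniformity comes from the identity (16) and the pointwise estimate (10), which is a universal bound in the spirit of Keller [9] and Osserman [15]. The construction can be carried out in parallel on overlapping time slabs, with a bound that depends on their length. We have not treated discontinuous diffusion coefficients, reentrant corners, end-time observation, discretization or inexact solves, and we have not tested the method numerically.
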